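# Nearest-Neighbor Sampling with Minimax Type I Error for High-Dimensional Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional randomization test (CRT) of $X\perp\!\!\!\perp Y\mid Z$ needs draws from the law of $X$ given $Z$. Li et al. (2023a) obtained them by Euclidean nearest-neighbor sampling and bounded the excess type I error by a total variation distance, with no rate. This paper finds the smallest worst-case type I error that any sampler can achieve when the dimension $d$ of $Z$ grows faster than $\log n$, where $n$ is the order of the training size. Suppose that the Fisher information of $X$ given $Z$ is at most $\beta$ and that $Z$ has an unknown $\sigma^{-2}$-strongly log-concave law. Allow every statistic that reads $X$ through $K$ bins whose conditional probabilities are bounded below. With $N$ test points, the minimax type I error at nominal level $\alpha$ converges to
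$$\Phi\Big(\Phi^{-1}(\alpha)+\sigma\sqrt{(K-1)\beta\lambda}\Big),\qquad \lambda=\lim\frac{N\log(d/\log n)}{\log n}.$$
It is attained by 1-nearest-neighbor sampling in a fitted score, whereas the worst-case error of Euclidean sampling tends to one. In particular, the excess error can vanish with a growing test set if and only if $\log d=o(\log n)$. We also give finite-sample bounds that hold in every dimension, one of them for unbinned statistics.

## Introduction

Conditional independence testing (CIT) is a basic step in causal discovery and variable selection. For real variables $X,Y$ and a vector $Z\in\mathbb R^d$, the problem is to test
$$H_0: X\perp\!\!\!\perp Y\mid Z\quad\text{versus}\quad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
Some restriction on the null laws is unavoidable (Shah and Peters 2020). We ask what first-order smoothness of $p_{X|Z}$ can deliver when $d$ diverges, with no sparsity and no condition on $p_{Y|Z}$.

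The CRT of Candès et al. (2018) compares a test sample $(\mathbf X,\mathbf Y,\mathbf Z)$ of size $N$ with $M$ resampled versions through
$$p=\frac{1+\sum_{m=1}^M I\{T(\widetilde{\mathbf X}^{(m)},\mathbf Y,\mathbf Z)\ge T(\mathbf X,\mathbf Y,\mathbf Z)\}}{1+M}.\tag{1}$$
When $p_{X|Z}$ is unknown, the copies come from a fitted sampler, such as a generative network (Bellot and van der Schaar 2019) or a nearest-neighbor rule (Li et al. 2023a,b). The main theorem of Li et al. (2023a), like the robustness bound of Berrett et al. (2020), has the form
$$\Pr(p\le\alpha)\le\alpha+E\,d_{TV}\{P(\cdot|\mathbf Z),\widehat P(\cdot|\mathbf Z)\}.\tag{2}$$
The two laws in (2) are $N$-fold products. Li et al. show that a single factor converges for a fixed distribution, which does not say how large $N$ or $d$ may be. Shi et al. (2021) observed that the last term of (2) is often not negligible.

Explicit bounds are available for the nearest-neighbor bootstrap (Sen et al. 2017) and for local permutation tests (Kim et al. 2022; Chen, Hore, and Barber 2026). Under smoothness assumptions they need matched covariates to be close. For standard Gaussian covariates, no two sample points are close once $d\ge5\log n/\log\log n$. Doubly robust tests (Niu et al. 2022; Zhang et al. 2024) allow large $d$, but they use particular statistics and take estimation rates as hypotheses.

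The closest work in high dimension concerns regression. Bizeul and Klartag (2025) showed, in a range of $(n,d)$, that Lipschitz functions of a Gaussian vector have minimax squared risk of order $\log d/\log n$. Bizeul and Klartag (2026) extended the underlying polynomial approximation to all strongly log-concave laws. We use their approximation inequality, and our lower bound builds on their use of random polynomials.

This paper makes three contributions. First, it replaces (2) by finite-sample bounds that are explicit in $n$, $N$ and $d$, for a 1-nearest-neighbor (1-NN) sampler that matches on a fitted score. Second, it finds the exact limiting worst-case type I error of a refined version of this sampler. Third, it proves that no sampler has a smaller limit. The admissible dimension thereby grows from order $\log n/\log\log n$ to $n^{o(1)}$, and both this range and the constant are optimal.

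## 1-Nearest-Neighbor Sampling in a Fitted Score

This section describes the sampler and measures its accuracy.

### 1-NN Sampling from $p_{X|Z}$

All observations are i.i.d. The training data consist of three sets $U_0,U_1,U_2$ of size $n$, separate from the test set. We call the points of $U_2$ *donors*.

Partition $\mathbb R$ into $K\ge2$ nondegenerate intervals $B_1,\dots,B_K$. The *label* of $x$ is the index of its bin. Put $\pi_j(z)=\Pr(X\in B_j\mid Z=z)$ and $\pi=(\pi_1,\dots,\pi_K)$.

We write $|\cdot|$ for the Euclidean norm and $\|f\|_r=(E|f(Z)|^r)^{1/r}$, where the mean is over a fresh $Z$ only. Square roots of vectors are taken coordinatewise. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$.

A *score* is a vector-valued map $S$ on $\mathbb R^d$, fitted on $U_0\cup U_1$, that takes at most $R$ values. Matching on such a summary goes back to the propensity score of Rosenbaum and Rubin (1983).

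> **Algorithm 1** (1-NN sampling in a score).
> **Input:** a score $S$, the donors, and a point $z$.
> 1. Find the donors $(X',Z')$ that minimize $|S(Z')-S(z)|$.
> 2. Choose one of them uniformly at random and return its $X'$.

Let $q(z)$ be the law of the returned label given the training data. Let $\bar\pi(z)=E[\pi(Z)\mid S(Z)=S(z)]$, with $S$ held fixed. We use two scores.

**Basic score.** Take a linear function space $\mathcal F$ of dimension $D$ and an integer $J\ge1$. For each $j$, regress $W_j=I\{X\in B_j\}$ on $\mathcal F$ by least squares in $U_1$. Clip the fit to $[0,1]$ and round it to the nearest multiple of $1/J$. Here $R=(J+1)^K$.

**Refined score.** Set
$$k=\max\Big\{l:\binom{d+l}{l}\le\frac{n}{\log^4n}\Big\},\qquad J=\lceil\log n\rceil.\tag{3}$$
Let $\mathcal G$ consist of the members of $\mathcal P_k$ clipped to $[c,1]$, with $c$ as in Assumption 3 below. For each $j$, carry out two minimizations, each to within $1/n$.

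1. Choose a pilot $\widehat g_j\in\mathcal G$ that minimizes $g\mapsto\sup_{g'\in\mathcal G}\Psi_n(g,g')$, where
$$\Psi_n(g,g')=\frac1n\sum_{U_0}\Big(W_j-\frac{g(Z)+g'(Z)}2\Big)\big(g'(Z)-g(Z)\big)^3 .$$
This is an $L^4$ estimator of the kind studied by Baraud (2021).
2. Choose $\widehat r_j\in\mathcal G$ that minimizes the mean squared error in $U_1$ for the response $\{\widehat g_j(Z)+W_j\}/\{2\widehat g_j(Z)^{1/2}\}$. This is a Newton step towards $\sqrt{\pi_j}$.

The score is $(\widehat g,\widehat r)$ rounded to multiples of $1/J$, so $R=(J+1)^{2K}$.

### Theoretical Results

**Assumption 1 (bounded information).** For all $z,z'$, $\ |\sqrt{\pi(z)}-\sqrt{\pi(z')}|\le\frac12\sqrt\beta\,|z-z'|$.

This follows from Assumption 1 of Li et al. (2023a), with the same $\beta$. That assumption bounds the Hessian of $a\mapsto KL\{p(\cdot|z)\,\|\,p(\cdot|a)\}$ by $\beta$ near $z$, so data processing gives $KL\{\pi(z)\|\pi(a)\}\le\beta|a-z|^2/2$ there. Finiteness of these divergences makes the set of nonzero $\pi_j$ constant. The left side is then $(2+o(1))|\sqrt{\pi(z)}-\sqrt{\pi(a)}|^2$ as $a\to z$.

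**Assumption 2 (design).** $Z$ has a density $e^{-V}$, where $V(z)-|z|^2/(2\sigma^2)$ is convex with values in $(-\infty,\infty]$.

This replaces the condition of Li et al. on the Hessian of the density. It covers every nondegenerate Gaussian law with covariance at most $\sigma^2I$, and its restrictions to convex bodies. The sampler does not know $V$, $\sigma$ or $\beta$.

**Assumption 3 (overlap).** $\pi_j(z)\ge c$ for all $j$ and $z$, where $0<c<1/K$.

Part (a) of the next lemma is due to Bizeul and Klartag (2026), and part (b) is its counterpart for smoothed functions. We claim no novelty for either. Distances are in $\|\cdot\|_2$.

**Lemma 1.** *Let Assumption 2 hold and let $f$ be bounded and Lipschitz. Put $Z_s=Z+\sqrt s\,\xi$ with an independent $\xi\sim N(0,I_d)$, and define $f^{(s)}(Z)=E[\,E\{f(Z)|Z_s\}\mid Z]$. For all $k\ge0$ and $s>0$,*

*(a) $\operatorname{dist}(f,\mathcal P_k)^2\le\sigma^2\|\nabla f\|_2^2/(k+1)$;*

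*(b) $\operatorname{dist}(f^{(s)},\mathcal P_k)^2\le(1+s/\sigma^2)^{-(k+1)}\|f\|_2^2$.*

Define
$$A=\sum_{j=1}^K\operatorname{dist}(\pi_j,\mathcal F)^2,\qquad \varepsilon=\sqrt{A+\frac{2KD}n}+\frac{\sqrt K}{J},\qquad \theta=\frac{\log(d/\log n)}{\log n}.$$

**Theorem 2.** *(a) For every distribution, the basic score satisfies*
$$E\|\pi-\bar\pi\|_2^2\le\varepsilon^2,\qquad E\|\pi-q\|_2^2\le\varepsilon^2+2R/n .$$
*Under Assumptions 1 and 2, the choice $\mathcal F=\mathcal P_k$ gives $A\le\beta\sigma^2/(k+1)$.*

*(b) Fix $K,\beta,\sigma,c$. If $d/\log n\to\infty$ and $\theta\to0$, the refined score satisfies*
$$4\|\sqrt\pi-\sqrt q\|_2^2\le(K-1)\beta\sigma^2\theta+o_p(\theta),\qquad\|\pi-q\|_4^4=o_p(\theta),$$
*uniformly over the laws that obey Assumptions 1–3.*

In (b), the first bound supplies the sharp constant. The second excludes rare large errors, which could otherwise change the limiting type I error. Proofs are in the Supplementary Materials.

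## Score-Matched Nearest-Neighbor CIT

We now insert the sampler into the CRT and study the type I error.

### The Proposed CIT Approach

> **Algorithm 2** (score-matched nearest-neighbor test).
> **Input:** the training and test sets, a statistic $T$, an integer $M$, and a level $\alpha$.
> 1. Fit the score $S$.
> 2. For every $i\le N$ and $m\le M$, obtain $\widetilde X_i^{(m)}$ from an independent call of Algorithm 1 at $Z_i$.
> 3. Compute (1), and reject $H_0$ if $p\le\alpha$.

The same statistic is applied to the data and to the copies. We do not use the shortcut of Li et al. (2023a) that evaluates unconditional mutual information on the copies.

We call $T$ *binned* if it depends on its first argument only through the labels. A binned statistic may depend in any way on $\mathbf Y$, $\mathbf Z$ and the training data, for instance through a trained classifier.

### Theoretical Results

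Let $\mathcal H$ be a $\sigma$-field containing everything that $T$ uses apart from its first argument. Suppose that, given $\mathcal H$, the vector $\mathbf X$ has law $P$, and the copies are i.i.d. with law $Q$ and independent of $\mathbf X$.

Put $\varphi(\mathbf x)=\Pr(p\le\alpha\mid\mathcal H,\mathbf X=\mathbf x)$. If $\mathbf X$ had law $Q$, it would be exchangeable with the copies, so $\int\varphi\,dQ\le\alpha$. Since $0\le\varphi\le1$, we obtain the following Neyman–Pearson bound.

**Lemma 3.** *For every $t\in\mathbb R$,*
$$\Pr(p\le\alpha\mid\mathcal H)\le e^t\alpha+\int(dP-e^tdQ)_+ .$$
*For binned $T$, one may take $P$ and $Q$ to be the laws of the labels.*

The case $t=0$ gives (2). To treat unbinned statistics, define
$$\eta=\inf_{\nu_1,\dots,\nu_K}E\,d_{TV}\Big\{p(\cdot|Z),\sum_j\pi_j(Z)\nu_j\Big\},$$
where the $\nu_j$ range over probability measures. For example, if the conditional densities live on $[0,1]$ and have variation at most $v$ in $x$, equal bins give $\eta\le v/K$ in every dimension.

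**Theorem 4.** *Let $H_0$ hold, and use the basic score.*

*(a) For every statistic that does not use the donors, binned or not,*
$$\Pr(p\le\alpha)\le\alpha+N\Big(2\eta+\frac{\sqrt K}2\varepsilon\Big)+\frac{2(NM)^2R}{n}.$$

*(b) Under Assumption 3, for every binned statistic and every $M$,*
$$\Pr(p\le\alpha)\le\alpha+\sqrt{N(\varepsilon^2+2R/n)/c}.$$

Take $\mathcal F=\mathcal P_k$ with the tuning (3). Since $\binom{d+l}{l}\le(d+1)^l$, we have $k+1\ge\log(n/\log^4n)/\log(d+1)$. Under Assumptions 1–3 with fixed constants, the excess in (b) is therefore
$$O\Big(\sqrt{N\log(d+1)/\log n}\Big),$$
uniformly in $d\ge1$.

We next compare with all competitors. A *sampler* $\mathsf Q$ is any rule that maps the training data and $(\mathbf Y,\mathbf Z)$ to a law on $\mathbb R^N$, from which the copies are drawn independently. Random seeds used in fitting count as training data. The law need not be a product, and the rule may know the design. The definition includes Algorithm 1, the samplers of Li et al. (2023a), and generative models. Set
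$$\mathcal E_n(\mathsf Q)=\sup\ \sup_{T\text{ binned}}\Pr(p\le\alpha),$$
where the first supremum is over all laws that satisfy $H_0$ and Assumptions 1–3. Let $\Phi$ be the standard normal distribution function. The following is the main result.

**Theorem 5.** *Fix $\alpha\in(0,1)$, $K\ge2$, $\beta,\sigma>0$ and $c\in(0,1/K)$. Suppose that, as $n\to\infty$,*
$$d/\log n\to\infty,\qquad N,M\to\infty,\qquad N\theta\to\lambda\in[0,\infty].$$
*Let $\mathsf Q_*$ be Algorithm 1 with the refined score. Then*
$$\lim_{n\to\infty}\mathcal E_n(\mathsf Q_*)=\lim_{n\to\infty}\inf_{\mathsf Q}\mathcal E_n(\mathsf Q)=\Phi\Big(\Phi^{-1}(\alpha)+\sigma\sqrt{(K-1)\beta\lambda}\Big).$$
*The lower bound already holds for $Z\sim N(0,\sigma^2I_d)$.*

Three consequences follow.

First, some sampler has vanishing excess error if and only if $N\theta\to0$. This is compatible with $N\to\infty$ if and only if $\log d=o(\log n)$. The test set must be small, but every sampler that protects all statistics is subject to the same restriction.

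Second, (2) does not in general give the right answer. Write $v_*=\sigma\sqrt{(K-1)\beta\lambda}$. Applying the theorem at level $\Phi(-v_*/2)$ shows that, for every sampler, the worst-case distance in (2) is asymptotically at least $2\Phi(v_*/2)-1$. For $v_*=1$ and $\alpha=0.05$, the bound (2) is thus at least $0.43$, while the error of $\mathsf Q_*$ tends to about $0.26$.

Third, when $\lambda=0$ the test behaves like the oracle CRT on the same $N$ points, also under $H_1$. At $M=\infty$, the two $p$-values differ by at most the total variation distance between the label laws. Given the training data, this distance has mean at most $\sqrt N\|\sqrt\pi-\sqrt q\|_2$. That is $o_p(1)$ by Theorem 2, which does not use $H_0$.

## Performance Evaluation

Our comparison with earlier methods is theoretical, and we report no simulations.

Among $n$ standard Gaussian points, the probability that some pair lies within a fixed distance $r$ is at most $n^2(er^2/d)^{d/2}$. This follows by multiplying the maximum density by the volume of a ball. It tends to zero when $d\ge5\log n/\log\log n$. In that range, bounds that need bins of small diameter $h$ give no information. An example is the excess bound $4nL^2h^2$ of Chen, Hore, and Barber (2026, Corollary 1) for $L$-Lipschitz conditional laws. In low dimension these bounds allow much larger test sets than ours, and we do not improve them there.

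In the regime of Theorem 5, Euclidean sampling itself fails.

**Proposition 6.** *Let $d/\log n\to\infty$ and $N,M\to\infty$. Suppose that $\mathsf Q$ returns $X$-values of training points that are selected, possibly at random, using only pairwise Euclidean distances between covariates. Then $\mathcal E_n(\mathsf Q)\to1$.*

For example, take $d=\lceil e^{\sqrt{\log n}}\rceil$ and $N=\lceil(\log n)^{1/4}\rceil$. The worst-case error of (1) tends to one with the sampler of Li et al. (2023a), and to $\alpha$ with either of our scores.

## Conclusion

We have determined the minimax type I error of the CRT over all fitted samplers in high dimension, including the constant, and 1-NN sampling in a fitted score attains it. The exact result needs binned statistics, overlap and a strongly log-concave design. The basic score needs only least squares. We do not know whether the refined score can be computed efficiently.

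## Supplementary Materials

### A. Proof of Lemma 1

Rescale and translate so that $\sigma=1$ and $EZ=0$. Let $\mu_s=e^{-V_s}dy$ be the law of $Z_s$, and let $L_s=\Delta-\nabla V_s\cdot\nabla$. The Brascamp–Lieb inequality gives $\nabla^2V_s\succeq I/(1+s)$.

For $u$ of polynomial growth, put $u_s(y)=E[u(Z)|Z_s=y]$, $F_u=\int u_s^2d\mu_s$ and $G_u=\int|\nabla u_s|^2d\mu_s$. Klartag and Putterman (2021, Proposition 2.3, Lemma 2.5, and equations (28), (32), (33)) prove that
$$F_u'=-G_u=\int u_sL_su_s\,d\mu_s,\qquad G_u'=-\int\big\{(L_su_s)^2+\nabla^2V_s(\nabla u_s,\nabla u_s)\big\}d\mu_s.\tag{4}$$
For $u$ in the Sobolev space $H^1$, they also prove $F_u(0+)=\|u\|_2^2$ and $G_u\le\|\nabla u\|_2^2$. Their growth condition holds here because the density of $Z$ has Gaussian decay.

Let $u\ne0$ be orthogonal to $\mathcal P_k$. Gaussian convolution is injective, so $F_u>0$. By (4) and Cauchy–Schwarz, $G_u'\le-G_u^2/F_u-G_u/(1+s)$. Hence
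$$(1+s)G_u/F_u=-\,d\log F_u/d\log(1+s)$$
is nonincreasing.

To bound its limit, we use a moment-matching calculation as in Wu and Yang (2020). By Jensen's inequality, the density of $\mu_s$ is at least $e^{-E|Z|^2/(2s)}$ times that of $N(0,sI)$. With an independent copy $Z'$, this gives
$$F_u(s)\le e^{E|Z|^2/(2s)}\,E\big[u(Z)u(Z')e^{Z\cdot Z'/s}\big]=O(s^{-k-1})\qquad(s\to\infty).$$
Indeed, the Taylor terms of order at most $k$ have mean zero, and Gaussian tails control the remainder. The nonincreasing quantity above is therefore always at least $k+1$. Integrating, and using $F_u\le\|u\|_2^2$, yields
$$F_u(s)\le(1+s)^{-k-1}\|u\|_2^2.\tag{5}$$

For (b), let $u$ be $f^{(s)}$ minus its projection on $\mathcal P_k$. Then $\|u\|_2^2=\int u_sf_s\,d\mu_s\le F_u(s)^{1/2}\|f\|_2$, and (5) applies.

For (a), let $u$ be $f$ minus its projection, and put $H(s)=\int(L_sf_s)^2d\mu_s$. By (4), $\{(1+s)G_f\}'\le-(1+s)H$, so $\int_0^\infty(1+s)H\,ds\le\|\nabla f\|_2^2$. Polarizing the first identity in (4) and using (5), we get
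$$\|u\|_2^2=-\int_0^\infty\!\!\int u_sL_sf_s\,d\mu_s\,ds\le\Big(\int_0^\infty\frac{F_u\,ds}{1+s}\Big)^{1/2}\|\nabla f\|_2\le\frac{\|u\|_2\|\nabla f\|_2}{\sqrt{k+1}}.\qquad\square$$

### B. Proof of Theorem 2

**Donor error.** Fix any score. A score value of probability $w$ has $n_w\sim\mathrm{Bin}(n,w)$ donors. Given $n_w$, the mean of $|q-\bar\pi|^2$ at that value is at most $1/n_w$ if $n_w\ge1$, and at most $2$ otherwise. Both bounds are at most $2/(n_w+1)$, and $E(n_w+1)^{-1}\le1/(nw)$. Summing over the values gives
$$E\|q-\bar\pi\|_2^2\le2R/n.\tag{6}$$

**Part (a).** We use the leave-one-out argument of Forster and Warmuth (2002), in the form given by Mourtada, Vaškevičius, and Zhivotovskiy (2021). Fit least squares to $n+1$ points, with residuals $e_i$ and leverages $h_i$. Let $r_i\in[-1,1]$ be the clipped leave-one-out residual.

If $h_i<1$, the leave-one-out identity gives $(1-h_i)|r_i|\le|e_i|$. Thus $r_i^2\le e_i^2+2h_i$, which also holds when $h_i=1$. We have $\sum h_i\le D$, and $\sum e_i^2$ is at most the residual sum of squares of any fixed member of $\mathcal F$. Taking expectations shows that the clipped fit obeys
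$$E\|\widehat\pi_j-\pi_j\|_2^2\le\operatorname{dist}(\pi_j,\mathcal F)^2+2D/n .$$

After rounding, $E\|S-\pi\|_2^2\le\varepsilon^2$. Now $\bar\pi$ is the orthogonal projection of $\pi$ on the functions of $S$, and $q$ is such a function. Together with (6), this proves both bounds. Finally, $|\nabla\pi_j|^2=4\pi_j|\nabla\sqrt{\pi_j}|^2\le\beta\pi_j$ almost everywhere, so Lemma 1(a) bounds $A$.

**Part (b).** Constants below depend only on $K,\beta,\sigma,c$.

*Step 1: tuning.* Put $v=d/\log n$. We have $\log\binom{d+l}{l}\le l\log(e+ed/l)$, and the right side increases in $l$. For fixed $\delta\in(0,1)$, its value at $l=(1-\delta)/\theta$ is
$$\frac{(1-\delta)\log n}{\log v}\,\log\Big(e+\frac{ev\log v}{1-\delta}\Big)=(1-\delta+o(1))\log n .$$
Hence $1/(k+1)\le(1+o(1))\theta$. Since $\theta\log n\to\infty$, the quantities $\sqrt{D/n}$, $J^{-2}$ and $R/n$ are all $o(\theta)$, where $D=\dim\mathcal P_k$.

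The class $\mathcal G$ is VC-subgraph of index at most $D+2$. So for a bounded loss that is Lipschitz in $(g(Z),g'(Z))$, the expected supremum over $g,g'\in\mathcal G$ of the gap between empirical and population means is $O(\sqrt{D/n})$ (van der Vaart and Wellner 1996, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1). Both fitting criteria are therefore uniformly within $o_p(\theta)$ of their means, the second one conditionally on $U_0$.

*Step 2: approximation in $L^4$.* Let $f=\pi_j$, which is $\sqrt\beta$-Lipschitz, and let $s=k^{-2/3}$. The law of $Z$ given $Z_s$ has Poincaré constant at most $s$. Applying the Poincaré inequality to $\zeta=f(Z)-E\{f(Z)|Z_s\}$ and then to $\zeta^2$ gives $E\zeta^4\le5\beta^2s^2$. By Jensen's inequality, $\|f-f^{(s)}\|_4^4\le5\beta^2s^2$.

Let $g_*\in\mathcal G$ be the clipped projection of $f^{(s)}$ on $\mathcal P_k$. Both $g_*$ and $f^{(s)}$ take values in $[c,1]$, so Lemma 1(b) gives $\|f^{(s)}-g_*\|_4^4\le(1+s/\sigma^2)^{-k-1}$. Consequently
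$$a^4:=\|f-g_*\|_4^4=O(k^{-4/3})=o(\theta).$$

*Step 3: the pilot.* The mean $\Psi$ of $\Psi_n$ is antisymmetric. For $g\in\mathcal G$ and $x=\|g-g_*\|_4$, Hölder's inequality gives
$$\Psi(g_*,g)=E[(f-g_*)(g-g_*)^3]-x^4/2\le ax^3-x^4/2\le7a^4-x^4/4 .$$
By antisymmetry and the definition of the pilot,
$$\tfrac14\|\widehat g_j-g_*\|_4^4-7a^4\le\Psi(\widehat g_j,g_*)\le\sup_g\Psi(g_*,g)+o_p(\theta)\le7a^4+o_p(\theta).$$
Thus $\|\widehat g_j-\pi_j\|_4^4=o_p(\theta)$.

*Step 4: the square root.* Given $U_0$, the regression function of the second response is
$$\frac{\widehat g_j+\pi_j}{2\sqrt{\widehat g_j}}=\sqrt{\pi_j}+\frac{(\sqrt{\pi_j}-\sqrt{\widehat g_j})^2}{2\sqrt{\widehat g_j}}.$$
The last term has $L^2$ norm $o_p(\sqrt\theta)$ by Step 3. Clipping does not increase the distance to $\sqrt{\pi_j}$, so Step 1 gives
$$\|\widehat r_j-\sqrt{\pi_j}\|_2\le\operatorname{dist}(\sqrt{\pi_j},\mathcal P_k)+o_p(\sqrt\theta).$$
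The Jacobian of $\sqrt\pi$ has operator norm at most $\sqrt\beta/2$. Its rank is at most $K-1$, because $|\sqrt\pi|=1$. Hence $4\sum_j|\nabla\sqrt{\pi_j}|^2\le(K-1)\beta$, and Lemma 1(a) yields
$$4\|\widehat r-\sqrt\pi\|_2^2\le(K-1)\beta\sigma^2\theta+o_p(\theta).\tag{7}$$

*Step 5: matching.* By Step 1, rounding preserves (7) and the conclusion of Step 3. Conditional expectation contracts $L^4$ and the rounded pilot is a function of $S$, so $\|\pi-\bar\pi\|_4^4=o_p(\theta)$.

Put $\bar r=E[\sqrt\pi\mid S]$. As an orthogonal projection, it satisfies (7) in place of $\widehat r$. Moreover,
$$0\le\sqrt{\bar\pi_j}-\bar r_j\le\frac{\operatorname{Var}(\sqrt{\pi_j}\mid S)}{2\sqrt c}\le\frac{E[(\pi_j-\bar\pi_j)^2\mid S]}{8c^{3/2}},$$
and the right side has $L^2$ norm $o_p(\sqrt\theta)$. So $\sqrt{\bar\pi}$ satisfies (7) too. Finally, $|\sqrt q-\sqrt{\bar\pi}|\le|q-\bar\pi|/\sqrt c$ and $|q-\bar\pi|^4\le2|q-\bar\pi|^2$, so (6) transfers both conclusions to $q$. $\square$

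### C. Proof of Theorem 4

For (a), let $\mathcal H$ be generated by $U_0$, $U_1$, $\mathbf Y$, $\mathbf Z$, the donors' scores and the selected indices. Consider the event that every test point has a donor with the same score and that all $NM$ selected indices are distinct.

A given test point is unmatched with probability $E\sum w(1-w)^n\le R/n$, where the sum is over score values. Two given calls are matched and select the same donor with probability at most $E\sum w\,I\{n_w\ge1\}/n_w\le2R/n$. The event therefore fails with probability at most $2(NM)^2R/n$.

On this event, given $\mathcal H$, the copies are independent of $\mathbf X$ and i.i.d. with law $\bigotimes_i\bar p(\cdot|Z_i)$. Here $\bar p(\cdot|z)$ is the law of $X$ given $S(Z)=S(z)$. By the triangle inequality and convexity of total variation,
$$E\,d_{TV}\{p(\cdot|Z),\bar p(\cdot|Z)\}\le2\eta+\tfrac12E\sum_j|\pi_j(Z)-\bar\pi_j(Z)|\le2\eta+\tfrac12\sqrt K\varepsilon .$$
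Apply Lemma 3 with $t=0$ and sum over the $N$ factors.

For (b), condition on the training data and $(\mathbf Y,\mathbf Z)$. The label laws are $P=\bigotimes\pi(Z_i)$ and $Q=\bigotimes q(Z_i)$, and
$$d_{TV}(P,Q)^2\le\sum_i|\sqrt{\pi(Z_i)}-\sqrt{q(Z_i)}|^2\le c^{-1}\sum_i|\pi(Z_i)-q(Z_i)|^2 .$$
Lemma 3, Jensen's inequality and Theorem 2(a) finish the proof. $\square$

### D. Proof of Theorem 5: Upper Bound

Write $t_\alpha=\Phi^{-1}(1-\alpha)$. We may assume $\lambda<\infty$, so that $\theta\to0$. By Theorem 2(b), there is a positive sequence $\epsilon_n\to0$ such that, with probability tending to one uniformly over the null laws,
$$4N\|\sqrt\pi-\sqrt q\|_2^2\le v_*^2+\epsilon_n,\qquad N\|\pi-q\|_4^4\le\epsilon_n.\tag{8}$$
It suffices to bound the conditional error along an arbitrary sequence of laws, statistics and training sets that satisfy (8). Passing to a subsequence, assume that the first quantity in (8) tends to $v^2$, with $0\le v\le v_*$.

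Apply Lemma 3 and average over $(\mathbf Y,\mathbf Z)$. The conditional error is at most
$$e^t\alpha+E(1-e^{t-\Lambda})_+,\qquad\Lambda=\sum_{i=1}^N\log\frac{\pi_{j_i}(Z_i)}{q_{j_i}(Z_i)},\tag{9}$$
where $j_i$ is the label of $X_i$. The summands are i.i.d.

Replace $q$ by $\pi$ wherever $|\pi-q|>\epsilon_n^{1/8}$. By (8), this changes $\Lambda$ with probability at most $\epsilon_n^{1/2}$. It changes the first quantity in (8) by at most $4\epsilon_n^{3/4}/c$.

The summands now tend to zero uniformly. By Taylor expansion and Assumption 3, each has mean $(2+o(1))\|\sqrt\pi-\sqrt q\|_2^2$ and second moment $(4+o(1))\|\sqrt\pi-\sqrt q\|_2^2$. Lindeberg's theorem gives $\Lambda\Rightarrow N(v^2/2,v^2)$.

If $v=0$, take $t=0$, and (9) tends to $\alpha$. If $v>0$, then (9) tends to
$$e^t\alpha+\Phi(v/2-t/v)-e^t\Phi(-v/2-t/v).$$
At $t=vt_\alpha-v^2/2$ this equals $\Phi(v-t_\alpha)$, which is at most $\Phi(v_*-t_\alpha)$. $\square$

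### E. Proof of Theorem 5: Lower Bound

Fix any sequence of samplers. Rescale so that $\sigma=1$, which replaces $\beta$ by $\beta\sigma^2$. Let $Z\sim N(0,I_d)$, and let $Y$ be standard normal and independent of $(X,Z)$. Given its label and $Z$, let $X$ have a fixed density on the corresponding bin. It remains to choose $\pi$ and $T$.

Fix $\delta\in(0,1)$ and $b\ge1$. We choose a degree $\ell$ and a number $N_0$ of test points to be used.

- If $\lambda<\infty$, take $\ell=\lceil(1+\delta)/\theta\rceil$, $N_0=N$ and $\lambda_0=\lambda/(1+\delta)$.
- If $\lambda=\infty$, take $\ell=\lceil\max\{2/\theta,\min(\sqrt N,\sqrt{\log n})\}\rceil$, which is $o(N)$. Take $N_0=\lceil\ell/\delta\rceil$ and $\lambda_0=1/\delta$.

In both cases $\ell,N_0\to\infty$ and $N_0/\ell\to\lambda_0$. For large $n$, we also have $N_0\le N$ and $(1+\delta)/\theta\le\ell\le\log n$. In particular $N_0=O(\log n)$.

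Write $\widehat z=z/|z|$. For independent $Z,Z'$,
$$E\langle\widehat Z,\widehat Z'\rangle^{2\ell}\le\frac{(2\ell-1)!!}{d^\ell}\le\Big(\frac\ell d\Big)^\ell\le n^{-\theta\ell}\le n^{-1-\delta}.\tag{10}$$

**Step 1: a random null law.** Let $g$ map the unit sphere of $\mathbb R^d$ to $\mathbb R^{K-1}$. Its coordinates are independent centered Gaussian polynomials with covariance $\langle w,w'\rangle^\ell$.

Let $\Pi$ be the projection on the centered ball of radius $b$ in $\mathbb R^{K-1}$. Put $\psi(x)=E\,\Pi(x+\xi)$, where $\xi\sim N(0,I_{K-1})$. The map $\psi$ is odd, 1-Lipschitz and bounded by $b$.

Take the vertices $e_1,\dots,e_K\in\mathbb R^{K-1}$ of a regular simplex, with $\sum e_j=0$, $K^{-1}\sum e_je_j^\top=I$ and $|e_j|^2=K-1$. Define
$$\pi_j(z)=\frac{1+a\langle e_j,F(z)\rangle}K,\qquad F(z)=\psi(g(\widehat z)),\tag{11}$$
where
$$a=\frac{(1-\delta)\sqrt\beta}{\kappa\sqrt\ell},\qquad\kappa=\Big(\frac{1+\delta}{1-\delta}\Big)^2 .$$
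Since $a\to0$, Assumption 3 holds for large $n$. Assumption 1 will hold after a negligible modification.

**Step 2: enforcing Assumption 1.** For a unit vector $e$,
$$E\langle e,g(w)-g(w')\rangle^2=2(1-\langle w,w'\rangle^\ell)\le\ell|w-w'|^2 .$$
Fix $w$ and $r>0$. By Sudakov–Fernique comparison with a linear Gaussian process, $\sup_{|w'-w|\le r}\langle e,g(w')-g(w)\rangle$ has mean at most $r\sqrt{\ell d}$. By Gaussian concentration, it exceeds $(1+\delta)r\sqrt{\ell d}$ with probability at most $e^{-\delta^2d/2}$.

Take a union bound over a finite $\delta$-net of unit vectors $e$, and over the $O(\log n)$ radii $(1+\delta)^in^{-2}/\sqrt d$, $i\ge0$, up to the first that exceeds $2b/\sqrt d$. With probability at least $1-O(e^{-\delta^2d/2}\log n)$,
$$|\psi(g(w'))-\psi(g(w))|\le\frac{(1+\delta)^2}{1-\delta}\sqrt\ell\,\max\{\sqrt d\,|w'-w|,\,n^{-2}\}\quad\text{for all }w'.\tag{12}$$
Larger distances are covered because the left side is at most $2b$.

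Let $\Omega_g$ be the set of $z$ such that $|z|\ge(1-\delta)\sqrt d$ and (12) holds at $w=\widehat z$. Since $d/\log n\to\infty$, we have $\Pr(Z\notin\Omega_g)=o(n^{-2})$. Call $g$ *regular* if $\Pr(Z\notin\Omega_g\mid g)\le n^{-2}$. By Markov's inequality, $g$ is regular with probability tending to one.

Using $|\widehat z-\widehat z'|\le|z-z'|/\sqrt{|z||z'|}$, we obtain
$$|F(z)-F(z')|\le\kappa\sqrt\ell\max\{|z-z'|,n^{-2}\}\qquad(z,z'\in\Omega_g).$$
So $F$ is $\kappa\sqrt\ell$-Lipschitz on a maximal $n^{-2}$-separated subset of $\Omega_g$. Extend it from that subset by Kirszbraun's theorem, and compose with $\Pi$. The result $\widetilde F$ is $\kappa\sqrt\ell$-Lipschitz on $\mathbb R^d$ and bounded by $b$. On $\Omega_g$ it satisfies $|\widetilde F-F|\le2\kappa\sqrt\ell\,n^{-2}$.

Define $\widetilde\pi$ by (11) with $\widetilde F$ in place of $F$. For large $n$,
$$|\sqrt{\widetilde\pi(z)}-\sqrt{\widetilde\pi(z')}|^2\le\frac{a^2|\widetilde F(z)-\widetilde F(z')|^2}{4(1-ab\sqrt K)}\le\frac\beta4|z-z'|^2 .$$
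Thus $\widetilde\pi$ gives a null law that satisfies Assumptions 1–3.

For regular $g$, the laws of one observation under $\pi$ and $\widetilde\pi$ are $O(n^{-2})$ apart in total variation. The $p$-value below involves only $3n+N_0$ values of $X$, so the replacement changes the rejection probability by $o(1)$. It therefore suffices to bound from below the rejection probability under (11), averaged over $g$. Some regular $g$ then attains that bound up to $o(1)$.

**Step 3: the training data do not reveal $g$ at the test points.** Put $h_i=g(\widehat Z_i)$ for the test points $i\le N_0$. For each training point $Z_l'$, put $O_l=g(\widehat Z_l')+\xi_l$, with independent standard Gaussian $\xi_l$. Drawing its label with probabilities $\{1+a\langle e_j,\Pi(O_l)\rangle\}/K$ reproduces (11). So the training data depend on $g$ only through $O$.

Condition on all covariates and consider one coordinate of $g$. Let $\Sigma\succeq I$ be the covariance of $O$, let $H$ be that of $h$, and let $C$ be their cross-covariance. Since $H$ has unit diagonal, the Kullback–Leibler divergence of the law of $(O,h)$ from $\mathrm{Law}(O)\otimes N(0,I_{N_0})$ equals
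$$-\tfrac12\log\det(H-C^\top\Sigma^{-1}C).$$
By (10), with $\|\cdot\|_F$ the Frobenius norm,
$$E\operatorname{tr}(C^\top\Sigma^{-1}C)\le E\|C\|_F^2\le3N_0n^{-\delta}\to0,\qquad N_0\,E\|H-I\|_F^2\le N_0^3/n\to0 .$$
Hence $H-C^\top\Sigma^{-1}C-I$ tends to zero in trace norm, in probability, and so does the divergence.

By Pinsker's inequality, at a total variation cost of $o(1)$, we may assume that the $h_i$ are i.i.d. $N(0,I_{K-1})$ and independent of the training data and $(\mathbf Y,\mathbf Z)$. Given $h$, the test labels $j_i$ are still drawn independently with probabilities $\{1+a\langle e_j,\psi(h_i)\rangle\}/K$.

**Step 4: the statistic.** Let $Q$ be the sampler's law for the first $N_0$ labels. For a label vector $\mathbf j$, define
$$W(\mathbf j)=\frac{\sum_{i\le N_0}\langle h_i,e_{j_i}\rangle}{\sqrt{N_0(K-1)}},\qquad\mathcal A=\{\mathbf j:Q(\mathbf j)>N_0^{1/4}K^{-N_0}\},$$
$$T(\mathbf j)=e^{W(\mathbf j)}I\{\mathbf j\notin\mathcal A\}.$$
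For fixed $g$, this is a binned statistic. By Step 3, we treat $h$ as independent of $Q$ and $\mathcal A$.

Consider first the copies, and fix $t>t_\alpha$. Over the draw of $h$, each $W(\mathbf j)$ is standard normal, and
$$\rho(\mathbf j,\mathbf j'):=\operatorname{Corr}\{W(\mathbf j),W(\mathbf j')\}=\frac{\sum_i\langle e_{j_i},e_{j_i'}\rangle}{N_0(K-1)} .$$
For fixed $\mathbf j$ and uniform $\mathbf j'$, we have $E\rho^2=1/\{N_0(K-1)\}$. By Gebelein's inequality, the indicators of $W(\mathbf j)>t$ and $W(\mathbf j')>t$ have covariance at most $|\rho|$. Given $Q$, the random variable $Q(T>e^t)$ therefore has mean at most $1-\Phi(t)$ and variance at most
$$\sum_{\mathbf j,\mathbf j'\notin\mathcal A}Q(\mathbf j)Q(\mathbf j')|\rho(\mathbf j,\mathbf j')|\le N_0^{1/4}N_0^{-1/2}\to0 .$$
Now $1-\Phi(t)<\alpha$ and $M\to\infty$. So, outside an event of probability $o(1)$, the test rejects whenever the observed statistic exceeds $e^t$.

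Consider next the observed labels. Since $\psi$ is odd, they are marginally uniform and independent of $\mathcal A$. They therefore lie in $\mathcal A$ with probability at most $N_0^{-1/4}$.

The terms $\langle h_i,e_{j_i}\rangle$ are i.i.d. with bounded third moments, and their variance tends to $K-1$. Since $E[e_{j_i}|h_i]=a\psi(h_i)$, their mean is $a(K-1)\gamma_b$, where
$$\gamma_b=\frac{E\langle h_1,\psi(h_1)\rangle}{K-1}.$$
By the central limit theorem, the observed $W$ converges in law to $N(v_0,1)$, with
$$v_0=\frac{(1-\delta)\gamma_b}{\kappa}\sqrt{(K-1)\beta\lambda_0}.$$
It follows that $\liminf\mathcal E_n(\mathsf Q)\ge\Phi(v_0-t)$.

Dominated convergence gives $\gamma_b\to1$ as $b\to\infty$. Letting $t\downarrow t_\alpha$, $b\to\infty$ and $\delta\downarrow0$ yields the bound $\Phi(v_*-t_\alpha)$. The sequence of samplers was arbitrary, so the same bound holds for $\inf_{\mathsf Q}\mathcal E_n(\mathsf Q)$. $\square$

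### F. Proof of Proposition 6

Let $Z\sim N(0,\sigma^2I_d)$, with $Y$ independent of $(X,Z)$. Take $\pi_1=1/K+a\sin z_1$, $\pi_2=1/K-a\sin z_1$, and $\pi_j=1/K$ otherwise. Assumptions 1–3 hold for a small fixed $a>0$. Put
$$\chi(x)=I\{x\in B_1\}-I\{x\in B_2\},\qquad T=\frac1N\sum_i\chi(X_i)\sin Z_{i1}.$$
On the observed data, $T\to2aE\sin^2Z_{11}>0$ in probability.

For a copy, fix $i\ne i'$, and condition on the Gram matrix of all covariates and on the selected indices. By rotation invariance, the first coordinates of the points are distributed as their inner products with a uniform unit vector.

Since $d/\log n\to\infty$, a union bound shows that, with probability tending to one, $Z_i$, $Z_{i'}$ and all training covariates have squared norms $(1+o(1))\sigma^2d$ and pairwise inner products $o(d)$. Hence the first coordinates of $Z_i$, $Z_{i'}$ and their one or two selected training points converge jointly to independent $N(0,\sigma^2)$ variables, uniformly in $i\neq i'$.

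Given the covariates and the selection, the mean of $\chi(\widetilde X_i)\chi(\widetilde X_{i'})$ is a bounded continuous function of the first coordinates of the selected points. Since $E\sin Z_{i1}=0$, the cross terms in $E\,T(\widetilde{\mathbf X})^2$ vanish uniformly. Thus $T(\widetilde{\mathbf X})\to0$ in probability, and
$$Ep\le\frac1{M+1}+\Pr\{T(\widetilde{\mathbf X}^{(1)})\ge T(\mathbf X)\}\to0.\qquad\square$$
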